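\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent Proof. \quad}
\newcommand{\epf}{\hfill $\square$\medskip}

\begin{document}
\title{Airy fluctuations for a class of directed solid-on-solid models with site dependent height distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Independent heights on an $N\times N$ grid, conditioned to increase along rows and columns, form a directed solid-on-solid model. For identically distributed heights the model is exactly solvable, and Fleming and Forrester found the Airy process along its back row. We prove that this limit persists for distributions which vary macroscopically across the grid, a setting in which no general exact solution is known. The densities are $e^{-V_{ij}}$ on $[0,1]$, with $V_{ij}$ convex and having two bounded derivatives. We assume that $V_{ij}'$ changes by ${\rm O}(1/N)$ between neighbouring sites and does not decrease from $(i,j)$ to $(i+1,j+1)$. Neither smallness nor analyticity is required. About every point of the back row at a macroscopic distance from its ends, the centred and scaled heights in the last rows converge to the Airy line ensemble. The main new tool is a log-concavity property of Gelfand--Tsetlin integrals, obtained from Berndtsson's complex Pr\'ekopa theorem on the flag manifold.
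\end{abstract}

\section{Introduction}

The Airy process \cite{PS02}, and the Airy line ensemble \cite{CH14} of which it is the top curve, are expected to describe the edge of a random stepped surface whatever its microscopic weights. For uniform weights a good deal is known. Airy statistics have been obtained for interlacing arrays with a prescribed top row \cite{Pe14,DM18}, and for lozenge tilings of a large class of polygons \cite{AH25}. These results show that the limit does not depend on the boundary conditions. Much less is known about its dependence on the weights.

Fleming and Forrester \cite{FF11} addressed this question for the directed solid-on-solid model, in which independent heights $x_{i,j}$ $(1\le i,j\le N)$ are conditioned to increase in $i$ and in $j$. For uniformly distributed heights this is the finitized bead process \cite{FFN12}, and they derived the Airy process along the back row from its explicit correlation kernel. They then passed to a general common distribution by applying its distribution function to all the heights. Thus every model in their class is the solvable one in another coordinate.

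The situation changes when the density $e^{-V_{ij}}$ of $x_{i,j}$ depends on the site, say with $V_{ij}(x)=V(i/N,j/N,x)$. The joint PDF is then altered by a factor exponential in $N^2$, which no common change of variables removes. If $V_{ij}$ depends only on $j-i$ the beads still form a determinantal process, but in general the kernel is not explicit. Otherwise the weight of a bead depends on its label, and no determinantal structure is known.

The closest results of which we are aware are the following. For tilings with slowly varying weights there is a variational principle \cite{MPT18}, which does not reach the fluctuations. Figalli and Guionnet \cite{FG16} proved edge universality for several-matrix models with a small interaction. Huang, Xu and Xu \cite{HXX26} recently obtained Airy line ensembles for weighted corners processes with analytic weights, when the limiting density has a square root edge. There the weight is inserted in a normalized transition from one line to the next, so that the transition probabilities are explicit. In the present model each line feels the weights on all the others, and the square root behaviour is part of what must be proved.

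In this paper we prove Airy universality for inhomogeneities of arbitrary fixed strength. Our assumptions, (A)--(C) of Section 2, hold in particular for every $V(s,t,x)\in C^2([0,1]^3)$ with
\begin{equation}\label{ex}
\partial_x^2V\ge0,\qquad (\partial_s+\partial_t)\partial_xV\ge0 .
\end{equation}
The conclusion, Theorem \ref{main}, is that for $k_0/N$ bounded away from $0$ and $1$,
$$
\frac{N^{2/3}}{\sigma}\big(x_{N+1-j,k}-\E x_{N,k}\big)\Big|_{k=k_0+\tau N^{2/3}t}\ \longrightarrow\ \mathcal A_j(t)-\E\mathcal A_1(0).
$$
Here $\mathcal A$ is the stationary Airy line ensemble. The constants $\sigma$ and $\tau$ may depend on $N$, but are bounded above and below, and are related explicitly to the slope and curvature of the mean of the back row.

The main difficulty is to show, without a formula, that the heights are rigid on the scale $N^{-2/3}$. In Section 3 we take potentials which are constant along diagonals, and integrate out all diagonals but one. Pr\'ekopa's theorem shows that the result is log-concave (compare \cite{JP24}), which is far too weak. We show, using a theorem of Berndtsson \cite{Be15}, that it is still log-concave \emph{after the repulsion between the heights has been divided out}, provided the repulsion is taken in hyperbolic form. This makes available the Brascamp--Lieb inequality and the loop equation, which were used for the rigidity of $\beta$-ensembles in \cite{BEY14}. In Section 4 we deduce a square root profile at the edge, and extend it to general potentials by a fixed point argument. In Section 5 the model is enclosed between two Wishart processes of slightly different curvature. This last step adapts an idea of Aggarwal and Huang \cite{AH25}.

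\section{Definition of the model}

The heights $x_{i,j}\in(0,1)$ have joint PDF proportional to
\begin{equation}\label{pdf}
\prod_{i,j=1}^N e^{-V_{ij}(x_{i,j})}\qquad\text{on the set where}\quad x_{i,j}<x_{i+1,j},\quad x_{i,j}<x_{i,j+1}.
\end{equation}
The potentials may depend on $N$. We assume that they have Lipschitz derivatives and that, for a fixed $\lambda\ge1$ of any size, the following hold on $[0,1]$.
\begin{itemize}
\item[(A)] $|V_{ij}'|\le\lambda$ and $0\le V_{ij}''\le\lambda$.
\item[(B)] $|V_{ij}'-V_{i'j'}'|\le\lambda/N$ when $(i,j)$ and $(i',j')$ are nearest neighbours.
\item[(C)] $V_{i+1,j+1}'\ge V_{ij}'$.
\end{itemize}
Condition (C) is automatic if $V_{ij}$ depends only on $j-i$. An example with full dependence on the site is given by truncated exponential distributions of rate $r(i/N,j/N)$, where $r$ is any Lipschitz function which is non-decreasing in the direction $(1,1)$.

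By line $l$ $(1\le l\le 2N-1)$ we mean the diagonal $j-i=l-N$. It has $N(l)=\min(l,2N-l)$ sites, with heights $y_1^{(l)}>y_2^{(l)}>\cdots$. For $k\le N$ we have $y_j^{(k)}=x_{N+1-j,k+1-j}$, so the back row is $y_1^{(k)}=x_{N,k}$. Between two such lines the constraints are the interlacings
\begin{equation}\label{int}
y_{j+1}^{(k+1)}<y_j^{(k)}<y_j^{(k+1)} .
\end{equation}

Fix $0<\delta<1/2$. Positive constants $c,C$ may depend on $\lambda$, $\delta$ and the parameter $\Lambda$ of Section 3, while $C_\lambda$ depends on $\lambda$ alone. We write $a\asymp b$ for $cb\le a\le Cb$, and $N$ is always large. An event holds with overwhelming probability (w.o.p.) if it fails with probability ${\rm O}(N^{-D})$ for every $D$. We write $a\prec b$, or $a={\rm O}_\prec(b)$, if $|a|\le N^\epsilon b$ w.o.p.\ for every $\epsilon>0$. Such statements are uniform in the indices and in the potentials. Finally,
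$$
\Delta(y)=\prod_{i<j}(y_i-y_j),\qquad q(x)=x(1-x),\qquad u(x)=\log\frac{x}{1-x},\qquad \sh x=\sinh\frac{\lambda x}2 .
$$

We will often use monotonicity, in the following form. Take two arrays on the same finite set of sites, subject to the order constraints and to given boundary values, with one-site densities $h_v$ and $\tilde h_v$. Suppose that the boundary values of the first are at most those of the second, and that
\begin{equation}\label{hol}
h_v(a)\tilde h_v(b)\le h_v(b)\tilde h_v(a)\qquad(a>b).
\end{equation}
Then the arrays can be coupled so that the first lies below the second. This is the continuous Holley inequality \cite{KR80}, which applies because the constraints are preserved by coordinatewise maxima and minima.

\begin{proposition}\label{apriori}
Suppose only that $|V_{ij}'|\le\lambda$. Then $x_{i,j}\prec(i+j)/N$. For $\delta N\le k\le(1-\delta)N$,
\begin{equation}\label{ap}
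c\le\E y_j^{(k)}\le1-c,\qquad \E\, q(y_j^{(k)})^{-2}\le CN^4,\qquad \E(x_{N,k+1}-x_{N,k})\asymp 1/N .
\end{equation}
\end{proposition}

\pf By monotonicity the array lies between the two arrays with common densities proportional to $e^{\mp\lambda x}$. As in \cite{FF11}, these are images of the uniform array under increasing maps of $[0,1]$ onto itself, which here are bi-Lipschitz. So all claims but the last need only be checked for the uniform array. Its heights, when sorted, are the order statistics of $N^2$ independent uniform variables. The rank of $x_{i,j}$ is at most $(i+j)N$, and that of $y_j^{(k)}$ is at least $3$ from either end. This gives the first claim and the moment bound. Line $k$ is a Jacobi unitary ensemble (see (\ref{line}) below, with $W=0$), whose extreme points tend to $\frac12(1\pm\sqrt{S(2-S)})$ when $k/N\to S\in(0,1)$ \cite{Jo08}. This bounds the means.

For the last claim let $\phi(x)=1-e^{-\lambda x}$, $x_{N,0}=0$ and $x_{N,N+1}=1$. Given the other heights, $\phi(x_{N,k})$ has a non-decreasing density on an interval with upper end $\phi(x_{N,k+1})$ and lower end at least $\phi(x_{N,k-1})$. Hence $m_k=\E\phi(x_{N,k})$ is concave in $k$, and
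$$
\frac{m_{N+1}-m_k}{N+1-k}\le m_{k+1}-m_k\le\frac{m_k}k .
$$
Since $\E x_{N,k}\le1-c$, both bounds are of order $1/N$. \epf

\section{Height variables identically distributed along lines}

In this section all sites of line $l$ have the same potential $U_l$. We assume that $U_l'$ is locally Lipschitz on $(0,1)$ and that, for a fixed $\Lambda\ge1$,
\begin{equation}\label{U}
|U_l'|\le\lambda,\qquad 0\le U_l''(x)\le\Lambda/q(x).
\end{equation}
No relation between different lines is required. The singular upper bound is what will be needed in \S\ref{sred}.

\subsection{A log-concavity property}

For $x\in\mathbb R^n$ let $M_l$ be the top left $l\times l$ block of $Q^*\diag(x)Q$, where $Q$ is a Haar distributed unitary matrix. By Baryshnikov's theorem \cite{Ba01}, the eigenvalues of $M_1,\dots,M_{n-1}$ are uniformly distributed on the Gelfand--Tsetlin polytope ${\rm GT}(x)$ of interlacing arrays with top row $x$, whose volume is proportional to $|\Delta(x)|$. If $x$ has repeated entries, the coordinates which are not frozen by the interlacing are again uniformly distributed \cite{De10}. Given functions $U_1,\dots,U_{n-1}$, set
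\begin{equation}\label{R}
R(x)=\E\exp\Big(-\sum_{l=1}^{n-1}\Tr U_l(M_l)\Big).
\end{equation}
Thus $|\Delta(x)|R(x)$ is a constant multiple of $Z(x)=\int_{{\rm GT}(x)}\prod_{l,j}e^{-U_l(y_j^{(l)})}\,dy$.

\begin{theorem}\label{lc}
If each $U_l:\mathbb R\to\mathbb R$ is convex and $\lambda$-Lipschitz, then
$$
R(x)\prod_{i<j}\frac{x_i-x_j}{\sh(x_i-x_j)}
$$
is log-concave on $\mathbb R^n$.
\end{theorem}

\pf Let $\mathcal F$ be the manifold of complete flags in $\mathbb C^n$. Locally a flag is described by an invertible matrix $G$, depending holomorphically on it, whose first $l$ columns $G_l$ span the $l$-th subspace. The anticanonical bundle of $\mathcal F$ is the product of the squares of the dual determinant bundles of these subspaces. The local functions $2\sum_{l<n}\log\det G_l^*G_l$ define a metric of positive curvature on it, and the associated volume form is the unitarily invariant one.

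We use \cite[Theorem 1.1]{Be15}, which concerns a projective manifold whose anticanonical bundle has a smooth metric of semipositive curvature. It states that if $\psi_t$ is a family of possibly singular metrics on that bundle, plurisubharmonic jointly in $t\in\mathbb C$ and the point of the manifold, and independent of $\im t$, then $-\log\int e^{-\psi_t}$ is convex.

For $z\in\mathbb C^n$ put $x={\rm Re}\,z$ and $D=\diag(e^{\lambda z_i/2})$. Let $e^{\lambda y_1^{(l)}}\ge\dots\ge e^{\lambda y_l^{(l)}}$ be the eigenvalues of the compression of $D^*D$ to the $l$-th subspace, and define
$$
\psi_l=2\log\det G_l^*G_l+\sum_{j=1}^l\big(\lambda y_j^{(l)}+U_l(y_j^{(l)})\big).
$$
We apply Baryshnikov's theorem to $D^*D$. The terms $\lambda y_j^{(l)}$ cancel the Jacobian of $y\mapsto e^{\lambda y}$, so that for distinct $x_i$
$$
\int_{\mathcal F}e^{-\sum_l\psi_l}={\rm const}\times\frac{Z(x)}{|\Delta(e^{\lambda x})|}
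={\rm const}\times e^{-\frac{\lambda(n-1)}2\sum x_i}\,R(x)\prod_{i<j}\frac{x_i-x_j}{\sh(x_i-x_j)} .
$$
By continuity the outer members agree for all $x$. We will apply Berndtsson's theorem along $z=x+tx'$, with $x,x'$ real. It therefore suffices to show that each $\psi_l$ is plurisubharmonic in $(z,G)$.

The function $\lambda y+U_l(y)$ is convex with slopes in $[0,2\lambda]$. By taking supporting lines at an ordered set of points, the sum over $j$ in $\psi_l$ is a supremum of expressions ${\rm const}+\sum_ja_jy_j^{(l)}$ with $2\lambda\ge a_1\ge\dots\ge a_l\ge0$. Each such linear form is a convex combination of the forms $2\lambda\sum_{j\le r}y_j^{(l)}$, $0\le r\le l$. Now
\begin{equation}\label{max}
\log\det G_l^*G_l+\lambda\sum_{j\le r}y_j^{(l)}=\max_{P,P'}\ \log\left|\det\begin{pmatrix}PDG_l\\ P'G_l\end{pmatrix}\right|^2,
\end{equation}
where $P$ and $P'$ range over matrices of norm at most one, of sizes $r\times n$ and $(l-r)\times n$. To see this, note that both sides change in the same way when $G_l$ is multiplied on the right by an invertible matrix, so we may assume $G_l^*G_l=1$. The singular values of $DG_l$ are then $e^{\lambda y_j^{(l)}/2}$. The modulus of the determinant is at most the product of the volumes spanned by the two groups of rows, and these are at most $\prod_{j\le r}e^{\lambda y_j^{(l)}/2}$ and $1$. Equality holds when $P$ and $P'$ are formed from singular vectors.

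The determinant in (\ref{max}) is holomorphic in $(z,G)$. A continuous function which is a supremum of plurisubharmonic functions is plurisubharmonic, so the proof is complete. \epf

The constant $\lambda$ in the hyperbolic factor is natural, since for $U_l(y)=-\lambda y$ the integral over $\mathcal F$ does not depend on $x$.

\subsection{The distribution on a single line}

\begin{proposition}\label{pline}
Assume (\ref{U}) and let $k\le N$. The heights $y_1>\dots>y_k$ on line $k$ have PDF
\begin{equation}\label{line}
p(y)\propto\Delta(y)^2\prod_iq(y_i)^{N-k}e^{-W(y)}
=\prod_{i<j}\sh^2(y_i-y_j)\prod_i\big(\sh y_i\,\sh(1-y_i)\big)^{N-k}e^{-\Phi(y)},
\end{equation}
where $W$ and $\Phi$ are symmetric functions on $(0,1)^k$ such that
\begin{itemize}
\item[(i)] $\Phi$ is convex;
\item[(ii)] $|\partial_iW|\le2\lambda N$;
\item[(iii)] $W-C_\lambda\Lambda N\sum_iu_i^2$ is a concave function of the variables $u_i=u(y_i)$.
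\end{itemize}
Consequently $\nabla W$ is Lipschitz with constant ${\rm O}(N)$ on each fixed cube $[c,1-c]^k$.
\end{proposition}

\pf For uniform heights (\ref{line}) holds with $W=0$ \cite{FFN12}. Given line $k$, the parts on its two sides are then independent and uniformly distributed. The lines $l<k$ range over ${\rm GT}(y)$. The lines $l>k$ are the free coordinates of ${\rm GT}(\hat y)$, where $\hat y=(1^{N-k},y,0^{N-k})$. Hence in general
$$
e^{-W(y)}=e^{-\sum_iU_k(y_i)}R_1(y)R_2(\hat y)
$$
up to a constant, where $R_1$ and $R_2$ have the form (\ref{R}) with $n=k$ and $n=2N-k$. We extend the $U_l$ linearly beyond $[0,1]$. Theorem \ref{lc}, applied to $R_1$ and $R_2$, gives (i).

The same formula exhibits $e^{-W}$ as an average of functions $e^{-F(y)}$. Each $F$ is a sum of $2N-1$ terms $\Tr U_l(G^*\diag(x)G)$, where $x$ is $y$ or $\hat y$, and $G$ is an isometry not depending on $y$. Each term is $\lambda$-Lipschitz in $y_i$, which gives (ii).

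For (iii), split $U_l=U^0+U^1$, where $(U^0)'(x)=U_l'(\min(x,\frac12))$. The even function $f(w)=U^0(w^2)$ has $f''\le2\lambda+8\Lambda$ on $[-1,1]$. Moreover $\Tr U^0(G^*\diag(x)G)$ is the sum of $f$ over the singular values of $\diag(w)G$, where $w_i=\sqrt{x_i}$. The sum of an even convex function over the singular values is a convex function of the matrix \cite{Le95}. Applying this to $(\lambda+4\Lambda)w^2-f(w)$, we find that our term has Hessian at most $2\lambda+8\Lambda$ in the variables $w_i$. Its first derivatives are bounded, as are the first two derivatives of $w_i$ with respect to $u_i$. So its Hessian in the $u_i$ is at most $C_\lambda\Lambda$. The same holds for $U^1$, using $w_i=\sqrt{1-x_i}$. Thus $\exp(-F+C_\lambda\Lambda N\sum u_i^2)$ is log-convex, and averaging preserves log-convexity. This proves (iii).

On $[c,1-c]^k$, (i) gives $\nabla^2W\ge-CN$, while (ii) and (iii) give $\nabla^2W\le CN$. \epf

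\subsection{Gaps and fluctuations}

Let $J=\lceil N^{1/4}\rceil$. On line $k$ write
$$
\hat\imath=\min(i,k+1-i),\qquad s_i=(Nk)^{-1/2}(k/\hat\imath)^{1/3}.
$$
We will compare with the GUE, taken with PDF proportional to $\Delta(z)^2e^{-mN\sum z_i^2/2}$ on $z_1>\dots>z_k$. Its eigenvalues are within ${\rm O}_\prec(m^{-1/2}s_i)$ of the quantiles of the semicircle law \cite{EYY12}. So for $k\ge J$ and any $\epsilon>0$, w.o.p.
\begin{equation}\label{gue}
z_i-z_j\asymp m^{-1/2}(s_i+\dots+s_j)\qquad(j-i\ge N^\epsilon),
\end{equation}
with absolute constants. The comparison is by a maximum principle for gaps. A related monotonicity of gaps, for non-intersecting Brownian bridges, appears in \cite{AH26}.

\begin{proposition}\label{gaps}
Assume (\ref{U}), and let $J\le k\le N-J$ and $\epsilon>0$. Then w.o.p., whenever $j-i\ge N^\epsilon$,
$$
y_i-y_j\le C_\lambda(s_i+\dots+s_j),\qquad u_i-u_j\ge\frac{s_i+\dots+s_j}{C_\lambda\sqrt\Lambda}.
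$$
\end{proposition}

\pf To a PDF $p$ we attach the diffusion $dx=\nabla\log p\,dt+\sqrt2\,dB$. In each case below the drift is locally Lipschitz, and $p$ vanishes at least quadratically on the boundary of its domain. So, as for Dyson's Brownian motion, the boundary is never reached and the law converges to $p$. We drive two such diffusions by the same $B$, which makes their difference differentiable in $t$.

In the variables $u_i$ the PDF (\ref{line}) is proportional to
$$
\prod_{i<j}\sinh^2\frac{u_i-u_j}2\ \prod_i\Big(\cosh\frac{u_i}2\Big)^{-2N}e^{-W}=:\Delta(u)^2e^{-\tilde\Phi(u)} .
$$
The function $\log(\sinh x/x)$ is convex. So by (iii), $\tilde\Phi-mN|u|^2/2$ is strictly concave for some $m=C_\lambda\Lambda$. As it is also symmetric, $(\partial_i-\partial_{i+1})\tilde\Phi<mN(u_i-u_{i+1})$.

Start the diffusion $u(t)$ with all gaps larger than those of the GUE diffusion $z(t)$. Suppose that at some first time the two $i$-th gaps have a common value $w$. Another particle, at distance $d$ from the pair, contributes $2/(d+w)-2/d$ to the drift of the gap, and this increases with $d$. Hence the gap of $u$ has the strictly larger drift, which is impossible at a first meeting. So the gaps remain ordered. Letting $t\to\infty$ and using (\ref{gue}) gives the second inequality.

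For the first, take $m$ small and $z(t)$ stationary, and start $y(t)$ with all gaps smaller than those of $z$. The pair force in (\ref{line}) is $\varphi(d)=\lambda\coth(\lambda d/2)$. With $c_1=\lambda^2/(4\sh^21)$ we have, for $0<d\le1$,
$$
\varphi(d)\le\frac2d+\frac{\lambda^2d}6,\qquad -\varphi'(d)\ge\max\Big(\frac2{d^2}-\frac{\lambda^2}6,\ 2c_1\Big).
$$
By (i), the remaining part of $-\log p$ is symmetric with Hessian at least $c_1(N-k)$. Suppose again that two $i$-th gaps first meet, at a value $w\le1$. Let $n$ be the number of particles of $z$ within distance $\sqrt{2/c_1}$ of the pair, the pair included. Consider the drift of the gap of $y$ minus that of $z$. Each of these $n$ particles contributes at most $\lambda^2w/6$ to it, and each of the others at most $-c_1w$. The total is therefore at most
\begin{equation}\label{drift}
w\big(\lambda^2n/6-c_1(k-n)-c_1(N-k)+mN\big).
\end{equation}

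Now $z(t)$ is the spectrum of a stationary matrix Ornstein--Uhlenbeck process. By (\ref{gue}) on a polynomially fine grid of times, and the modulus of continuity of that process, w.o.p.\ $n\le C_\lambda\sqrt m\,N$ for all $t\le N$. For $m$ small in terms of $\lambda$, (\ref{drift}) is then negative, so w.o.p.\ the gaps remain ordered up to time $N$. Finally $-\log p$ has Hessian at least $c_1$. Hence $y(N)$ is within $\sqrt k\,e^{-c_1N}$ of a stationary copy driven by the same $B$, and the first inequality follows from (\ref{gue}). \epf

\begin{proposition}\label{conc}
Assume (\ref{U}) and let $J\le k\le N-J$. Then
$$
y_j-\E y_j\prec(Nk)^{-1/2}\Big(\frac{k}{\min(\hat\jmath,N-k)}\Big)^{1/3}.
$$
\end{proposition}

\pf Call the right hand side $\theta$. By (\ref{line}) and (i), the Hessian of $-\log p$ dominates a constant multiple of the form
$$
\mathcal E(w)=\sum_{i<i'}\frac{(w_i-w_{i'})^2}{(y_i-y_{i'})^2}+(N-k)\sum_i\frac{w_i^2}{y_i^2}.
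$$
The Brascamp--Lieb inequality \cite{BL76} gives ${\rm Var}\,y_j\le C\,\E\sup\{w_j^2:\mathcal E(w)\le1\}$. The supremum is always at most $1$, and we will show that it is ${\rm O}_\prec(\theta^2)$. This suffices, because $y_j$ has a log-concave law, and so has exponential tails on the scale of its standard deviation.

Let $\mathcal E(w)\le1$. For a block $I$ of $n$ consecutive indices, let $w_I$ be the average of $w$ over $I$, and let $D_I$ be the diameter of $\{y_i\}_{i\in I}$. Then
$$
\frac1n\sum_{i\in I}(w_i-w_I)^2\le\Big(\frac{D_I}n\Big)^2,\qquad \frac{D_I}n\prec(Nk)^{-1/2}\Big(\frac k{\max(\hat\imath,n)}\Big)^{1/3}\quad\text{for any }i\in I,
$$
the second bound coming from Proposition \ref{gaps}. In particular the average over a sub-block of at least half the size differs from $w_I$ by at most $\sqrt2D_I/n$.

Let $I_0$ consist of the last $n_0=\min(k,N-k)$ indices. Join each of $\{j\}$ and $I_0$ to $\{1,\dots,k\}$ by ${\rm O}(\log N)$ nested blocks, whose size at most doubles at each step. This gives $w_j-w_{I_0}\prec\theta$. By Proposition \ref{apriori} we have $y_i\prec(N-k)/N$ for $i\in I_0$, and so
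$$
w_{I_0}^2\le\frac1{n_0}\sum_{i\in I_0}w_i^2\prec\frac{N-k}{n_0N^2}\le\frac1{Nk}\le\theta^2 .
$$
Hence $w_j\prec\theta$, uniformly in $w$. \epf

\section{Rigidity of the heights near the back row}

\subsection{The square root profile}

Write $\xi_j=(3\pi j/2)^{2/3}$.

\begin{proposition}\label{edge}
Assume (\ref{U}) and let $\delta N\le k\le(1-\delta)N$. There are numbers $e_k$ and $\sigma_k\asymp1$ such that
\begin{equation}\label{rig}
y_j^{(k)}=e_k-\sigma_k\xi_jN^{-2/3}+{\rm O}_\prec\big(N^{-2/3}j^{-1/6}+(j/N)^{5/6}\big)\qquad(1\le j\le k).
\end{equation}
\end{proposition}

\pf Put $\gamma_i=\E y_i$ and $d_i=\gamma_1-\gamma_i$. Here $s_i\asymp N^{-2/3}\hat\imath^{-1/3}$, and $y_i-\gamma_i\prec s_i$ by Proposition \ref{conc}. So it is enough to prove (\ref{rig}) for $\gamma_j$. By (\ref{ap}), w.o.p.\ $y$ lies in a cube $[c,1-c]^k$, where the map $u$ is bi-Lipschitz. Proposition \ref{gaps} therefore gives, for any $\epsilon>0$ and simultaneously for all intervals $I$,
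\begin{equation}\label{dens}
d_i\asymp(i/N)^{2/3}\quad(i\ge N^\epsilon),\qquad \sum_{i:\,y_i\in I}s_i+\sum_{i:\,\gamma_i\in I}s_i\prec|I|+N^{-2/3}.
\end{equation}

Let $g_i(y)=N^{-1}\partial_i\big(W-(N-k)\sum_j\log q(y_j)\big)$ and $S(z)=N^{-1}\sum_i(z-y_i)^{-1}$. Integration by parts in (\ref{line}) gives the loop equation
\begin{equation}\label{loop}
\E S(z)^2=\E\,\frac1N\sum_i\frac{g_i(y)}{z-y_i}.
\end{equation}
By Proposition \ref{pline} the vector $g$ is $C$-Lipschitz on the cube. Since $\sum s_i^2\le C/N$, it follows that $|g(y)-g(\gamma)|\prec N^{-1/2}$. Interchanging two coordinates shows also that $w_i:=g_1(\gamma)-g_i(\gamma)$ satisfies $|w_i|\le Cd_i$. Define
$$
M(z)=\frac1N\sum_i\frac1{z-\gamma_i}-\frac{g_1(\gamma)}2,\qquad \zeta=z-\gamma_1,\qquad\eta=\im z,\qquad\omega=|\zeta|/\eta .
$$

Fix a small $\epsilon>0$, and suppose that $|\zeta|\asymp r$, where $N^{-2/3+\epsilon}\le r\le N^{-\epsilon}$, and that $\eta\ge1/N$. By (\ref{dens}),
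$$
S-\frac{g_1(\gamma)}2-M\prec\frac1N\sum_is_i\big(|z-y_i|^{-2}+|z-\gamma_i|^{-2}\big)\prec\Psi:=\frac{\eta+N^{-2/3}}{N\eta^2}.
$$
W.o.p.\ both $|z-y_i|$ and $|z-\gamma_i|$ are at least $c(r+d_i)/\omega$. Also $\sum_i(r+d_i)^{-2}\asymp Nr^{-1/2}$ and $\sum_is_i/(r+d_i)\prec1$. Consequently
$$
\frac1N\sum_i\frac{g_i(y)-g_i(\gamma)}{z-y_i}\prec\frac{\omega}{Nr^{1/4}}\le\omega N^{-5/6},\qquad
\frac1N\sum_i\Big(\frac{w_i}{z-y_i}-\frac{w_i}{z-\gamma_i}\Big)\prec\frac{\omega^2}N .
$$
The exceptional events contribute negligibly to (\ref{loop}), by (ii) and the moment bound in (\ref{ap}). Up to these errors, then, (\ref{loop}) says that
$$
\E\Big(S-\frac{g_1(\gamma)}2\Big)^2=\frac{g_1(\gamma)^2}4-\frac1N\sum_i\frac{w_i}{\zeta+d_i}.
$$
The indices with $d_i\le N^{-2/3}$ contribute ${\rm O}_\prec(\omega/N)$. For the others, indicated by a prime, we use
$$
\frac1{\zeta+d}=\frac1d-\frac\zeta{d^2}+\frac{\zeta^2}{d^2(\zeta+d)},
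$$
and by (\ref{dens}) the last term contributes ${\rm O}_\prec(\omega r^{3/2})$. Thus
\begin{equation}\label{quad}
M^2=A+B\zeta+{\rm O}_\prec\big(|M|\Psi+\Psi^2+\omega^2(N^{-5/6}+r^{3/2})\big),
\end{equation}
where $A=g_1(\gamma)^2/4-N^{-1}\sum'w_i/d_i$ and $B=N^{-1}\sum'w_i/d_i^2$ are real, and $|B|\le C$.

To estimate $A$ and $B$, take $\omega\le2$. Then
\begin{equation}\label{imM}
-\im M=\frac\eta N\sum_i|\zeta+d_i|^{-2}\asymp\sqrt r,
\end{equation}
and the error in (\ref{quad}) is ${\rm o}(|M|\sqrt r+r)$. The imaginary part of (\ref{quad}) now gives $|{\rm Re}\,M|\le C\sqrt r$. Hence $|M|^2\asymp r$ and $M^2=A+B\zeta+{\rm o}(r)$. The choice $r=N^{-2/3+\epsilon}$ shows that $A\prec N^{-2/3}$. The choice $r=N^{-1/2}$ then gives $M^2=B\zeta+{\rm o}(r)$, so $|B|\ge c$. By (\ref{imM}), $|\im M|$ is at least as large at $\zeta=(-1+{\rm i})r$ as at $\zeta=(1+{\rm i})r$, and this excludes $B<0$. We set
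$$
e=e_k=\gamma_1-A/B,\qquad \sigma_k=B^{-1/3}.
$$

Now let $N^{-2/3+10\epsilon}\le r\le N^{-10\epsilon}$ and $\eta_0=N^\epsilon(N^{-5/6}r^{-1/4}+r^{5/4})$. Note that $\eta_0\le2N^{-3\epsilon/2}r$ and
\begin{equation}\label{eta}
\eta_0^2\ge N^{2\epsilon}\big(N^{-5/3}r^{-1/2}+N^{-5/6}r+r^{5/2}\big).
\end{equation}
Let $\Gamma$ be the polygonal path through $e+r$, $e+r+{\rm i}r$, $e-r+{\rm i}r$ and $z_0=e-r+{\rm i}\eta_0$. On the part of $\Gamma$ with $\eta\ge\eta_0$, (\ref{eta}) shows that the error in (\ref{quad}) is again ${\rm o}(|M|\sqrt r+r)$. There we obtain
$$
M=-\sqrt{B(z-e)}+{\rm O}_\prec\big(\Psi+r^{3/2}\eta^{-2}(N^{-5/6}+r^{3/2})\big),
$$
the sign being fixed by continuity and (\ref{imM}). By (\ref{eta}) the error integrates to ${\rm O}(\eta_0\sqrt r)$. On the initial segment, where $\eta<\eta_0$, we have $|M'|\le Cr^{-1/2}$ and so $|M|\le C\sqrt r$. Therefore
$$
\im\int_\Gamma M\,dz=\tfrac23\sqrt B\,r^{3/2}+{\rm O}(\eta_0\sqrt r).
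$$

This integral counts the $\gamma_i$, by an argument of Pleijel \cite{Pl63}. For real $t$,
$$
\Big|\arg(t+{\rm i})-\pi{\bf 1}_{t<0}-\frac t{1+t^2}\Big|\le\frac C{1+t^2}.
$$
Summing over $t=(e-r-\gamma_i)/\eta_0$ gives
$$
\Big|\im\int_\Gamma M\,dz-\frac\pi N\#\{i:\gamma_i>e-r\}-\eta_0\,{\rm Re}\,M(z_0)\Big|\le C\eta_0|\im M(z_0)|,
$$
the additive constant in $M$ cancelling on the left. Thus
$$
\frac1N\#\{i:\gamma_i>e-r\}=\frac{2\sqrt B}{3\pi}r^{3/2}+{\rm O}(\eta_0\sqrt r).
$$
Inverting, $\gamma_j=e-\sigma_k\xi_jN^{-2/3}+{\rm O}(\eta_0)$ with $r\asymp(j/N)^{2/3}$, for $N^{16\epsilon}\le j\le N^{1-16\epsilon}$. This is (\ref{rig}) with a factor $N^\epsilon$. For the remaining $j$, (\ref{rig}) holds with a factor $N^{C\epsilon}$, since $d_j\prec(j/N)^{2/3}$ and $e-\gamma_1\prec N^{-2/3}$. As $\epsilon$ is arbitrary the result follows. \epf

\subsection{Dependence on the position along a line}\label{sred}

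On a rigid line the value of a height nearly determines its site. This suggests trading dependence on the site for dependence on the height. The exchange must be made self-consistently.

\begin{proposition}\label{red}
Assume (A)--(C). There are potentials $U_l$ satisfying (\ref{U}), with $\Lambda$ depending only on $\lambda$, such that the following holds. For any $\epsilon,D>0$ and large $N$, for all sites $v$ and all real $a$,
\begin{align*}
{\rm Pr}_V(x_v>a+N^{-3/4+\epsilon})&\le{\rm Pr}_U(x_v>a)+N^{-D},\\
{\rm Pr}_V(x_v<a-N^{-3/4+\epsilon})&\le{\rm Pr}_U(x_v<a)+N^{-D}.
\end{align*}
\end{proposition}

\pf On line $l$ write $k=N(l)$, and let $V_{l,t}$ be the potential at the site of the $t$-th \emph{lowest} height. Put $V_{l,0}=V_{l,1}$ and interpolate linearly in $t\in[0,k]$. By (B) and (C),
\begin{equation}\label{dt}
0\le\partial_tV_{l,t}'\le2\lambda/N .
\end{equation}
For $L\ge1$, let $\mathcal K$ be the set of families of non-decreasing functions $n_l:(0,1)\to[0,k]$ which are Lipschitz in the variable $u(x)$ with constant $L\sqrt{Nk}$. It is convex, and compact for locally uniform convergence. Given such a family, define
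$$
U_l'(x)=V'_{l,n_l(x)}(x).
$$
Since $u'=1/q$, conditions (A) and (\ref{dt}) give (\ref{U}) with $\Lambda=3\lambda L$.

Let $\mathcal N_l(x)$ be the number of heights on line $l$ which are at most $x$. Put $\nu_l=\E_U\mathcal N_l$, and $\theta_l=N^{\epsilon-1/4}k^{-1/2}$ with $\epsilon$ small. We claim that
\begin{equation}\label{weg}
\nu_l(x)-\nu_l(x')\le C_\lambda\sqrt{\Lambda Nk}\,\big(u(x)-u(x')\big)+3J\qquad(x'<x),
\end{equation}
and that w.o.p.\ under ${\rm Pr}_U$, for all $x$,
\begin{equation}\label{count}
\mathcal N_l(x-\theta_l)-4J\le\nu_l(x)\le\mathcal N_l(x+\theta_l)+4J .
\end{equation}
By transposing the grid we may suppose that $l=k\le N$. For $k<J$ both claims are trivial. For $J\le k\le N-J$, Proposition \ref{gaps} gives (\ref{weg}) with $J+1$ in place of $3J$. In the same range, Proposition \ref{conc} shows that w.o.p.\ all $y_j$ with $\hat\jmath\ge J$ are within $\theta_l/4$ of their means. This gives (\ref{count}) with $\theta_l/2$ and $2J+1$ in place of $\theta_l$ and $4J$. For $k>N-J$ we use that $0\le\mathcal N_k-\mathcal N_{N-J}\le J$, by interlacing.

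Choose $L$, depending only on $\lambda$, so that $L\ge C_\lambda\sqrt{3\lambda L}$. Consider the map which sends $(n_l)$ to the family
$$
x\mapsto\inf_{0<x'\le x}\Big(\nu_l(x')+L\sqrt{Nk}\,\big(u(x)-u(x')\big)\Big).
$$
It takes $\mathcal K$ to itself. It is continuous, because convergence in $\mathcal K$ implies convergence of ${\rm Pr}_U$ in total variation. By the Schauder--Tychonoff theorem it has a fixed point, which we use from now on. By (\ref{weg}),
\begin{equation}\label{fix}
\nu_l-3J\le n_l\le\nu_l .
\end{equation}

Let $v$ be the $t$-th lowest site of line $l$, and put
$$
b_v=2\theta_l+\sup\{x\in[0,1]:\nu_l(x)\le t+4J\}.
$$
By (\ref{count}), w.o.p.\ under ${\rm Pr}_U$ we have $x_v\le b_v-\theta_l$ for all $v$. Moreover, for $x\in(0,1)$ with $x\le b_v$,
$$
n_l(x)\le t+4J+4L\sqrt{Nk}\,\theta_l/q(x).
$$
If $q(x)\ge4\theta_l$ this follows from (\ref{fix}) at $x-2\theta_l$ and the Lipschitz bound. Otherwise it follows from $n_l\le k$. By (\ref{dt}), therefore,
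\begin{equation}\label{mis}
U_l'(x)-V_v'(x)\le\mu(x):=\min\big(2\lambda,\ CN^{\epsilon-3/4}/q(x)\big)\qquad(x\le b_v).
\end{equation}

We absorb $\mu$ by a small change of variables. Let $\chi$ solve $\chi''=\lambda\chi'-\mu$ on $[0,1]$ with $\chi'(0)=\chi(1)=0$, and extend it by constants outside. Then $\chi'\le0\le\chi$. Both $|\chi'|$ and $\chi$ are at most $e^\lambda\int_0^1\mu\le N^{2\epsilon-3/4}$. For $r\ge0$ put $\phi_r(w)=w+\chi(w)+r$. Under ${\rm Pr}_V$ the variables $w_v=\phi_r^{-1}(x_v)$ form an ordered array with potentials $V_v\circ\phi_r-\log\phi_r'$. They range over an interval with lower end at most $0$ and upper end at most $1$. At points $w>0$ of this interval, the convexity of $V_v$ shows that the derivative of the new potential is
$$
V_v'(\phi_r(w))(1+\chi')-\frac{\chi''}{1+\chi'}\ \ge\ V_v'(w)+\lambda\chi'-\chi''=V_v'(w)+\mu(w).
$$
Let $\Omega_r$ be the event that $w_v\le b_v$ for all $v$. By (\ref{mis}) and (\ref{hol}), the law of $(w_v)$ conditioned on $\Omega_r$ is stochastically below ${\rm Pr}_U$.

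It remains to remove the conditioning. Given $\Omega_r$, the domination shows that w.o.p.\ $x_v\le\phi_r(b_v-\theta_l)\le\phi_{r-1/N}(b_v)$ for all $v$. That is, $\Omega_{r-1/N}$ holds w.o.p.\ given $\Omega_r$, uniformly in $r$. Since $\Omega_1$ is certain, $N$ steps show that $\Omega_0$ holds w.o.p. The domination at $r=0$ is then the first inequality of the proposition, with $2\epsilon$ for $\epsilon$. The second is proved in the same way after the reflection $x\mapsto1-x$, using the other halves of (\ref{count}) and (\ref{fix}). \epf

The error term in (\ref{rig}) is never smaller than $N^{-25/36}$, and $25/36<3/4$. Propositions \ref{edge} and \ref{red} therefore combine to give the following.

\begin{cor}\label{crig}
Assume (A)--(C). Then (\ref{rig}) holds for $\delta N\le k\le(1-\delta)N$, with $\sigma_k\asymp1$.
\end{cor}

\section{Universality}

Let $\mathcal A_1>\mathcal A_2>\cdots$ be the stationary Airy line ensemble. Thus $\mathcal A_1$ is the Airy process, and $\mathcal A_1(0)$ has the GUE Tracy--Widom distribution. We extend $x_{i,k}$ to non-integer $k$ by linear interpolation.

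\begin{theorem}\label{main}
Fix $\lambda$ and $\delta$. Suppose that (A)--(C) hold for each $N$, and let $k_0$ be an integer with $\delta N\le k_0\le(1-\delta)N$. There are numbers $\sigma=\sigma(N,k_0)\asymp1$ and $v=v(N,k_0)\asymp1$ such that, with $\tau=2\sigma^2/v^2$,
\begin{equation}\label{lim}
\frac{N^{2/3}}{\sigma}\big(x_{N+1-j,k}-\E x_{N,k}\big)\Big|_{k=k_0+\tau N^{2/3}t}\ \longrightarrow\ \mathcal A_j(t)-\E\mathcal A_1(0)
\end{equation}
as $N\to\infty$. The convergence is in distribution, jointly for finitely many $j$, in the topology of uniform convergence on compact sets of $t$. Furthermore, with $\alpha=V'_{N,k_0}(\E x_{N,k_0})$ and for $m={\rm O}(N^{2/3})$,
\begin{equation}\label{mean}
\E x_{N,k_0+m}-\E x_{N,k_0}=v\,\frac mN+\Big(\frac{\alpha v^2}2-\frac{v^4}{4\sigma^3}\Big)\Big(\frac mN\Big)^2+{\rm o}(N^{-2/3}).
\end{equation}
\end{theorem}

The reference model in the proof is the following. Let $\mu_1(m)>\mu_2(m)>\cdots$ be the eigenvalues of $GG^*$, where $G$ consists of the first $m\ge n$ columns of an array of independent standard complex Gaussians with $n$ rows. We need three known facts.

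First, $\mu(m)$ is a Markov chain with the interlacing (\ref{int}) and transition density $e^{-\sum_j(\mu_j'-\mu_j)}\Delta(\mu')/\Delta(\mu)$ \cite[\S2.2]{DW09}. The product of these densities telescopes, so any finite set of coordinates is uniformly distributed given the rest.

Second, by rigidity about the Marchenko--Pastur quantiles \cite[Theorem 2.10]{BEKYY14}, for $m\asymp n$ and $j\le n^{1/10}$,
\begin{equation}\label{wr}
\mu_j(m)=(\sqrt n+\sqrt m)^2-(\sqrt n+\sqrt m)^{4/3}(nm)^{-1/6}\xi_j+{\rm O}_\prec\big((n/j)^{1/3}\big).
\end{equation}

Third, the chain has the law of the multi-path last passage process with exponential weights \cite[Theorem 3.1 and Lemma 4.1]{DW09}. So by \cite[Corollary 1.4]{DNV23}, with $a_n=(81n/2)^{1/3}$ and $b_n=8a_n^2/9$,
\begin{equation}\label{wa}
a_n^{-1}\big(\mu_j(4n+b_nt)-9n-\tfrac32b_nt\big)\longrightarrow\mathcal A_j(t)-t^2
\end{equation}
in the same sense as in the theorem.

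\medskip
\noindent Proof of Theorem \ref{main}. \quad Put $P=N^{1/1000}$ and $T=P^3$. Until the last paragraph we use the time $t=(k-k_0)N^{-2/3}$, with $k$ an integer, and work in the window $|t|\le T$, $j\le2P^{30}$. We round $T$ to such a time, and indices to integers. In the window $|k-k_0|\le N^{7/10}$. Proposition \ref{apriori} and Corollary \ref{crig} are used with $\delta/2$ for $\delta$.

We begin by choosing local coordinates. Let $\sigma=\sigma_{k_0}$. Compare $y_j-y_{2j}$, for $j=N^{3/4}$, on lines $k$ and $k_0$. By interlacing and (\ref{rig}),
$$
\sigma_k-\sigma\prec|k-k_0|/j+(j/N)^{1/6}\le2N^{-1/24}.
$$
Hence $\sigma_k$ may be replaced by $\sigma$ in (\ref{rig}) throughout the window. Let $\bar x=\E x_{N,k_0}$. We have $e_k-\E x_{N,k}\prec N^{-2/3}$, so by (\ref{ap}) w.o.p.\ all heights in the window are within $CN^{-3/10}$ of $\bar x$. On this range of sites and heights, (A) and (B) give $\alpha_-\le V_{ij}'\le\alpha_+$, where $\alpha_\pm=\alpha\pm C'N^{-3/10}$. Define
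$$
H(x)=\int_{\bar x}^xe^{-\alpha(s-\bar x)}\,ds,\qquad X_j(t)=N^{2/3}H(y_j^{(k)}),\qquad f(t)=N^{2/3}H(e_k),
$$
and define $X_j^\pm(t)$ likewise with $\alpha_\pm$ for $\alpha$. On the range in question, the one-site densities of $X^-$ are non-increasing and those of $X^+$ are non-decreasing. Also $X^\pm-X={\rm O}(N^{2/3-9/10})$. Therefore each of $X$, $X^+$ and $X^-$ satisfies
\begin{equation}\label{Xr}
X_j(t)=f(t)-\sigma\xi_j+{\rm O}_\prec(j^{-1/6}).
\end{equation}

Define $v$ by $f(T)-f(-T)=2TN^{1/3}v$. By (\ref{ap}), $v\asymp1$. Put $\kappa(s)=v^4/(4s^3)$, and choose $f_0$ so that the parabola
$$
f^*(t)=f_0+vN^{1/3}t-\kappa(\sigma)t^2
$$
agrees with $f$ at $t=\pm T$. For $s\asymp1$ let $n=\lfloor s^3N/(12v^3)\rfloor$, and take, independently of $X$,
$$
Y_j^s(t)=f_0+\tfrac23vN^{-1/3}\big(\mu_j(4n+tN^{2/3})-9n\big).
$$
We have $(\sqrt n+\sqrt{4n+m})^2=9n+3m/2-m^2/(32n)+{\rm O}(|m|^3/n^2)$. So (\ref{wr}) gives, in the window,
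\begin{equation}\label{Yr}
Y_j^s(t)=f^*(t)+\big(\kappa(\sigma)-\kappa(s)\big)t^2-s\xi_j+{\rm O}_\prec(j^{-1/6}).
\end{equation}

These arrays can be compared as follows. Let $I\ge0$ and $K\ge1$ be integers, and let $a$ be real. Suppose that w.o.p.
\begin{equation}\label{cmp}
X^-_{j+I}(t)\le Y^s_j(t)+a
\end{equation}
for $j=K+1$, $|t|\le T$, and for $j\le K$, $t=\pm T$. Then there is a coupling in which w.o.p.\ (\ref{cmp}) holds for all $j\le K$ and $|t|\le T$. Indeed, condition on everything outside the region $j\le K$, $|t|<T$. The first array has non-increasing one-site densities and the second has constant ones, so (\ref{hol}) holds. If $I>0$ the first array is also constrained from above, which only lowers it. The same principle applies to the inequality $Y^s_{j+I}(t)-a\le X_j^+(t)$.

We use it first to show that the edge is a parabola, in the sense that
\begin{equation}\label{par}
|f(t)-f^*(t)|\le2/P\qquad(|t|\le T).
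\end{equation}
Suppose that $h:=\max(f-f^*)>2/P$. Take $I=P^7$, $K=P^{30}$, $s=\sigma-P^{-20}$ and $a=h-1/P$. The term in $t^2$ in (\ref{Yr}) is then ${\rm O}(P^{-14})$, which is smaller than the error. So
$$
Y_j^s+a-X^-_{j+I}=(f^*-f+h)-\frac1P+\sigma(\xi_{j+I}-\xi_j)+P^{-20}\xi_j+{\rm O}_\prec(j^{-1/6}).
$$
The first, third and fourth terms are non-negative. For $j=K+1$ the fourth is at least $c$, so the whole is w.o.p.\ positive. For $t=\pm T$ the first two terms sum to more than $1/P$. This dominates the error if $j>I$, while for $j\le I$ the third term, being at least $cI^{2/3}$, does so. Hence, in some coupling, the expression is w.o.p.\ non-negative throughout the region. But take $j=P^{27}$, and a time at which $f-f^*=h$. There the expression equals $-1/P+{\rm O}_\prec(P^{-2})$ in any coupling, a contradiction. The bound on $f^*-f$ follows in the same way from the second form of the principle, with $s=\sigma+P^{-20}$.

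Now take $I=0$, $K=P^6$ and $s_\pm=\sigma\pm P^{-5}$. By (\ref{Xr}), (\ref{Yr}) and (\ref{par}), for $j\le K+1$ both $Y_j^{s_+}+P^{-1/2}-X_j^-$ and $X_j^+-Y_j^{s_-}+P^{-1/2}$ are at least
$$
cP^{-5}t^2+P^{-1/2}-C/P+{\rm O}_\prec(j^{-1/6}).
$$
This is w.o.p.\ positive for $j=K+1$, where the error is ${\rm O}_\prec(1/P)$. It is also w.o.p.\ positive for $t=\pm T$, where the first term is of order $P$. Gluing the two resulting couplings, we have w.o.p.
\begin{equation}\label{sand}
Y_j^{s_-}(t)-2P^{-1/2}\le X_j(t)\le Y_j^{s_+}(t)+2P^{-1/2}\qquad(j\le K,\ |t|\le T).
\end{equation}
By (\ref{wa}), $\sigma^{-1}\big(Y_j^{s_\pm}(\tau t)-f_0-vN^{1/3}\tau t\big)$ converges to $\mathcal A_j(t)-t^2$ for both signs. Any joint subsequential limit of the two is an ordered pair with equal marginals, so its members coincide. By (\ref{sand}) the same limit holds for $X$.

It remains to return to the heights. We have $x-\bar x=H+\alpha H^2/2+{\rm O}(|H|^3)$, and $f_0\prec1$ by (\ref{par}). So with $k=k_0+\tau N^{2/3}t$,
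\begin{equation}\label{fin}
\frac1\sigma\Big(N^{2/3}(y_j^{(k)}-\bar x)-f_0-vN^{1/3}\tau t-\frac{\alpha v^2\tau^2t^2}2\Big)\longrightarrow\mathcal A_j(t)-t^2 .
\end{equation}
The PDF (\ref{pdf}) is log-concave, and hence so is the law of each height. A tight family of log-concave laws has bounded second moments, so the means in (\ref{fin}) converge, uniformly on compact sets of $t$. For $j=1$ this is (\ref{mean}), since $\sigma/\tau^2=\kappa(\sigma)$. Subtracting the mean for $j=1$ gives (\ref{lim}) with $y_j^{(k)}$ in place of $x_{N+1-j,k}$. Finally $x_{N+1-j,k}=y_j^{(k+j-1)}$, and by (\ref{fin}) a bounded shift of $k$ does not affect the limit. \epf

The change of variables of \cite{FF11} can be applied on top of Theorem \ref{main}. Let $F$ be a fixed continuously differentiable function on $(0,1)$ with $F'>0$. Then the heights $F(x_{i,j})$, which may be unbounded, satisfy (\ref{lim}) with centring $F(\E x_{N,k})$ and with $\sigma$ multiplied by $F'(\E x_{N,k_0})$, the value of $\tau$ being unchanged. As a check on (\ref{mean}), take $V=0$ and insert the slope and curvature of the limiting back row $\frac12(1+\sqrt{S(2-S)})$, where $S=k_0/N$. This gives $\sigma^3=(1-S)^4/(16\sqrt{S(2-S)})$, the value found in \cite{FF11}.

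Some restriction on $k_0$ is necessary, since $x_{N,N}$ does not have Tracy--Widom fluctuations even for identically distributed heights \cite{FF11}. We do not know whether convexity and condition (C) are necessary. Convexity enters chiefly through Theorem \ref{lc}. Condition (C) is used only in Proposition \ref{red}, where it makes the effective potentials $U_l$ convex and gives the one-sided bound (\ref{mis}).

\end{document}
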